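# An exact Efron–Stein inequality for Rao–Sampford sampling, its balanced extension, and calibrated Bayesian jackknife empirical likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract** Jackknife empirical likelihood is reliable only if the spread of the pseudo-values reflects the design variance. We prove that under Rao–Sampford sampling a delete-one jackknife with explicit finite population corrections is conservative for every statistic, every population and every sample size. It uses only first-order inclusion probabilities, and none of its weights can be lowered. The proof identifies the Rao–Sampford probabilities with volumes attached to a polytope. The same identification extends the design, in closed form, to samples balanced on any number of auxiliary variables. The new design keeps the prescribed inclusion probabilities exactly and satisfies an optimal finite-sample variance bound. We also prove a central limit theorem for it, with the Deville–Tillé variance. For both designs we obtain Bayesian jackknife empirical likelihood intervals with asymptotically correct design-based coverage.

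**Keywords** Bayesian inference; Jackknife empirical likelihood; Efron–Stein inequality; Rao–Sampford sampling; Balanced sampling.

## 1 Introduction

Survey samples are often drawn without replacement and with unequal probabilities, and many of the parameters estimated from them are nonlinear. Chen and Sitter (1999) and Wu and Rao (2006) adapted empirical likelihood to such samples. Bayesian versions are due to Rao and Wu (2010) and Zhao et al. (2020). For $U$-statistics of independent data, Jing et al. (2009) applied empirical likelihood to jackknife pseudo-values, and Cheng and Zhao (2019) studied the resulting posterior.

Shang and Chen (2023) joined these two lines of work and tested their intervals under the design of Rao (1965) and Sampford (1967). Their analysis treats pseudo-values as fixed characteristics of the units, although each one depends on the whole sample. This leaves a basic question open: what do delete-one recomputations say about the design variance?

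For independent data, Efron and Stein (1981) showed that the jackknife errs upward for every statistic. Bloznelis and Götze (2001) treated simple random sampling. Both proofs use an orthogonal decomposition that is not available under unequal probabilities. For such designs, Berger and Skinner (2005) and Berger (2007) proved that suitable jackknives are consistent for smooth functions of means.

Two finite-sample results are closest to ours. Park and Wager (2026) turn the spectral gap of a resampling chain into a conservative jackknife, and evaluate the gap for Bernoulli, completely randomized and stratified designs. The Rao–Sampford design is strongly Rayleigh (Brändén and Jonasson, 2012), so the gap bound of Anari et al. (2016) also gives a conservative jackknife. That jackknife has no finite population correction, and it is inconsistent when the sampling fraction does not vanish.

Auxiliary information can be used at the design stage as well. The cube method of Deville and Tillé (2004) gives balanced samples with exact inclusion probabilities, but it is defined by an algorithm and has no general formula for the probability of a sample. The variance approximation of Deville and Tillé (2005) rests on a normal heuristic. Rejecting unbalanced samples (Fuller, 2009) changes the inclusion probabilities. Sampford's design has both a formula and exact inclusion probabilities, but it balances only the sample size, as does its extension to non-integer sizes by Bondesson and Grafström (2011).

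We address both problems through one observation: the Rao–Sampford probabilities are the Wachspress coordinates of the vector of inclusion probabilities in the convex hull of the samples. The geometric tools are known. These coordinates were developed by Warren (1996) and Ju et al. (2005), and they form a moment measure in the sense of Cordero-Erausquin and Klartag (2015). The inequality we use for them is a form of Minkowski's second inequality. Izmestiev (2010) stated it as a spectral property of polytope graphs, and Narayanan et al. (2022) used it as a spectral gap. To our knowledge, the link with Rao–Sampford sampling and the statistical results drawn from it are new.

Section 2 defines the jackknife, the posterior and the balanced design. Section 3 states the results, first without and then with auxiliary information. Section 4 gives two exact numerical examples, and Section 5 concludes. All proofs are in the Appendix.

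## 2 Methodology

Consider units $1,\dots,N$ with inclusion probabilities $0<\pi_i<1$ that sum to an integer $n$, and put $q_i=1-\pi_i$. Write $E_p$ and $V_p$ for the design expectation and variance. For a sample $s$ of size $n$, let
$$D(s)=\sum_{i\in s}q_i=\sum_{j\notin s}\pi_j .$$
Given a statistic $T$ and replicates $T^{(-i)}$, $i\in s$, define
$$\kappa_i=q_i\Big\{1+\frac{\pi_i}{D(s)}\Big\},\qquad \hat V_J=\sum_{i\in s}\kappa_i\,\big(T-T^{(-i)}\big)^2. \tag{1}$$
Since $D(s)\ge q_i$, we have $q_i<\kappa_i\le1$.

Let $n^*=\sum_{i\in s}\kappa_i$ and $T^{(\cdot)}=\sum_{i\in s}\kappa_iT^{(-i)}/n^*$. The pseudo-values are $\hat v_i=T+n^*(T^{(\cdot)}-T^{(-i)})$. The jackknife pseudo-empirical log-likelihood ratio is
$$\ell(\vartheta)=\sup\Big\{\sum_{i\in s}\kappa_i\log\frac{n^*p_i}{\kappa_i}:\ p_i>0,\ \sum_{i\in s}p_i=1,\ \sum_{i\in s}p_i\hat v_i=\vartheta\Big\}. \tag{2}$$
Under the flat prior, the posterior $\Pi$ has density proportional to $e^{\ell(\vartheta)}$. No design effect has to be estimated.

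Our main example of a parameter is $\theta=\binom Nm^{-1}\sum_Kh_K$, where $K$ ranges over sets of $m$ units and $h_K$ is a symmetric kernel evaluated on $K$. For $u\in\mathbb R^N$, put
$$T_h(u)=\frac{\sum_Kh_K\prod_{i\in K}(u_i/\pi_i)}{\sum_K\prod_{i\in K}(u_i/\pi_i)}. \tag{3}$$
The weighted $U$-statistic is $T_h(\xi)$, where $\xi$ is the indicator vector of $s$.

The weights must enter before the jackknife is applied. Shang and Chen (2023) instead weight the pseudo-values of the unweighted statistic $T_n$. For the variance kernel these equal $\{n(y_i-\bar y_s)^2-T_n\}/(n-2)$. Their Hájek mean therefore contains the squared difference between the weighted and unweighted sample means, which persists when $y$ is correlated with $\pi$.

### 2.1 The jackknife under Rao–Sampford sampling

The Rao–Sampford design is
$$p(s)\propto D(s)\prod_{i\in s}\frac{\pi_i}{q_i},\qquad |s|=n. \tag{4}$$
A *delete-one replicate* is any quantity $T^{(-i)}=g(s\setminus i)$, where $g$ is a function on sets of $n-1$ units. For a weighted statistic and $n\ge2$, we recommend recomputing it with $\xi$ replaced by
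$$\xi^{(i)}_j=1+\frac{q_j}{D(s)-q_i}\quad(j\in s\setminus i),\qquad \xi^{(i)}_j=0\quad\text{otherwise}. \tag{5}$$
This vector depends only on $s\setminus i$.

For the Horvitz–Thompson estimator $\sum_{i\in s}c_i$, with $c_i=y_i/\pi_i$, this choice gives
$$\hat V_J=\sum_{i\in s}\frac{1+\pi_i/D(s)}{\{1-q_i/D(s)\}^2}\,q_i(c_i-\bar c)^2,\qquad \bar c=\sum_{i\in s}\frac{q_ic_i}{D(s)}.$$
Up to factors $1+O\{1/D(s)\}$, this is the variance estimator of Hájek (1964).

### 2.2 A balanced Rao–Sampford design

Let $\mathbf x_i\in\mathbb R^k$ be known auxiliary vectors. Let $A$ be the $k\times N$ matrix with columns $a_i=\mathbf x_i/\pi_i$, and assume it has rank $k<N$. The balancing polytope is
$$\mathcal P=\{u\in[0,1]^N:Au=A\pi\}.$$
For $u\in\mathcal P$, the weights $u_i/\pi_i$ reproduce the auxiliary totals exactly. A vertex of $\mathcal P$ has at most $k$ fractional coordinates.

To break ties, fix $\eta\in\mathbb R^k$ outside the span of any $k-1$ columns of $A$. For a vertex $u$, let $\mathcal B(u)$ be the family of sets $B$ of $k$ units such that

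- the submatrix $A_B$ is invertible;
- $u_j\in\{0,1\}$ for all $j\notin B$;
- $u_B+\varepsilon A_B^{-1}\eta\in(0,1)^k$ for all small $\varepsilon>0$.

If $u$ has exactly $k$ fractional coordinates, they form the only member of $\mathcal B(u)$. The *balanced Rao–Sampford design* selects the vertex $u$ with probability
$$p(u)\propto\sum_{B\in\mathcal B(u)}|\det A_B|\prod_{i\in B}\pi_iq_i\prod_{j\notin B}\pi_j^{u_j}q_j^{1-u_j}. \tag{6}$$
For $k=1$, $a_i=1$ and $\eta=-1$, this is (4).

The design can be drawn by a rejective scheme like Sampford's. Choose $B$ with probability proportional to $|\det A_B|\prod_{i\in B}\pi_iq_i$, and take a Poisson sample of the other units. Solve the balancing equations for $u_B$, and start again unless $u\in\mathcal P$ and $B\in\mathcal B(u)$. Acceptance is rare when $k$ is large. Lemma A.2 gives another route: draw from a log-concave density and solve one linear program.

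An ordinary sample $s$ is obtained by rounding the fractional coordinates at random, with conditional mean $u$. When the first coordinate of every $a_i$ is 1, we round so that $|s|=n$, for instance by applying (4) to the fractional units. The replicates (5) then become
$$\xi_j^{(i)}=1+q_ja_j^{\rm T}\hat\Sigma_{-i}^{-1}a_i\quad(j\in s\setminus i),\qquad \hat\Sigma_{-i}=\sum_{j\in s\setminus i}q_ja_ja_j^{\rm T}. \tag{7}$$

## 3 Main results

Limits are taken along a sequence of populations, and $C$ denotes a constant that does not change along it. Quantities that are undefined on an event of vanishing probability may be given any value there.

We call the posterior *calibrated for $\theta$ at scale $\sigma$* if
$$\frac{T-\theta}{\sigma}\to_d N(0,1),\qquad \frac{\hat V_J}{\sigma^2}\to_p1,\qquad \|\Pi-N(T,\sigma^2)\|_{TV}\to_p0.$$
In that case the interval between the $\alpha_1$ and $\alpha_2$ posterior quantiles covers $\theta$ with design probability tending to $\alpha_2-\alpha_1$. Both tail error rates are then asymptotically correct.

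### 3.1 Results without auxiliary population information

The first theorem needs no regularity condition. Write $s-i+j$ for the sample in which unit $j$ replaces unit $i$.

**Theorem 3.1.** *Under the design (4), every statistic $T$ and every choice of delete-one replicates satisfy*
$$V_p(T)\ \le\ \mathcal E(T):=\frac12E_p\sum_{i\in s}\sum_{j\notin s}\frac{q_i\pi_j}{D(s)}\{T(s)-T(s-i+j)\}^2\ \le\ E_p(\hat V_J). \tag{8}$$
*The first inequality is an equality for every linear statistic $\sum_{i\in s}c_i$. The second is an equality when $g(t)=\sum_{j\notin t}\pi_jT(t\cup j)\big/\sum_{j\notin t}\pi_j$.*

The equality cases show that no weight can be lowered. For $T=1(i\in s)$ and this $g$, equality holds throughout (8), and $T-T^{(-i)}\ne0$ on every sample containing $i$. Decreasing $\kappa_i$ on even one sample therefore makes (8) false.

The inequality extends to stratified multistage surveys. Suppose that clusters are drawn by independent Rao–Sampford designs in each stratum, and compute $\kappa_i$ within the stratum of $i$. Cluster $i$, if selected, yields subsample data $Y_i$. The $Y_i$ are independent of each other and of $s$. Let $V_i$ denote the variance over $Y_i$ alone.

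**Corollary 3.2.** *Let $T$ be any square-integrable function of the data. Let $T^{(-i)}$ be obtained by applying a fixed function to the data that remain after cluster $i$ is deleted. Then*
$$V_p(T)\le E_p\Big\{\hat V_J+\sum_{i\in s}(1-\kappa_i)V_i(T)\Big\}.$$

If the later stages also use Rao–Sampford sampling, the same bound applies to each $V_i(T)$. This gives a computable conservative jackknife for any number of stages.

Theorem 3.1 also shows when pseudo-values may be treated as characteristics of the units. For constants $r_i$, put $\sigma^2=\sum_{i=1}^N\pi_iq_ir_i^2$ and consider the following conditions.

**(C1)** $\sigma>0$, and $\sigma^{-2}\sum_{i=1}^N\pi_iq_ir_i^2\,1(|r_i|>\varepsilon\sigma)\to0$ for every $\varepsilon>0$.

**(C2)** $\min_iq_i\ge1/C$, $\ \sum_{i=1}^N\pi_iq_ir_i=0$, and $E_p\sum_{i\in s}(T-T^{(-i)}-r_i)^2=o(\sigma^2)$.

Condition (C1) is a Lindeberg condition. Condition (C2) involves only delete-one differences. It assumes no expansion of $T$ and nothing about joint inclusion probabilities.

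**Theorem 3.3.** *Under the design (4), let $T$ be any statistic whose delete-one replicates satisfy (C1) and (C2). Then $V_p(T)/\sigma^2\to1$ and $E_p(\hat V_J)/\sigma^2\to1$, and the posterior is calibrated for $E_p(T)$ at scale $\sigma$.*

### 3.2 Results with auxiliary population information

Let $Y=\sum_iy_i$ and $\hat Y=\sum_ic_iu_i$, where $c_i=y_i/\pi_i$. Define
$$\Sigma=\sum_{i=1}^N\pi_iq_ia_ia_i^{\rm T},\quad \beta=\Sigma^{-1}\sum_{i=1}^N\pi_iq_ia_ic_i,\quad r_i=c_i-a_i^{\rm T}\beta,\quad \sigma^2=\sum_{i=1}^N\pi_iq_ir_i^2. \tag{9}$$
The quantity $\sigma^2$ is the basic variance approximation of Deville and Tillé (2005). The next two theorems concern the vertex $u$ itself. They need neither a size constraint nor an integer $n$. Write $u'\sim u$ when the two vertices are joined by an edge of $\mathcal P$.

**Theorem 3.4.** *For every $\pi$ and $A$, the design (6) has the following properties.*

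*(a) It does not depend on $\eta$, and $E_p(u)=\pi$.*

*(b) There are positive rates $R(u,u')$, $u'\sim u$, such that every statistic satisfies*
$$V_p(T)\le\frac12E_p\sum_{u'\sim u}R(u,u')\{T(u)-T(u')\}^2,$$
*with equality for linear statistics. If $u$ has $k$ fractional coordinates and the edge to $u'$ moves the integer coordinate $j$, then $R(u,u')=|u_j-\pi_j|/|u_j-u'_j|$.*

*(c) If $|T(u)-T(u')|\le\sum_il_i|u_i-u_i'|$ for all vertices $u,u'$, then $V_p(T)\le(k+1)\sum_i\pi_iq_il_i^2$. In particular,*
$$V_p(\hat Y)\le(k+1)\sigma^2. \tag{10}$$
*For each $k$ there is a population in which every design on the vertices with mean $\pi$ attains equality in (10).*

Thus no version of the flight phase of the cube method has a better worst-case constant than (10). The factor $k+1$ disappears when no unit dominates the balancing equations.

**(C3)** $k$ is fixed and $\delta^2:=\max_ia_i^{\rm T}\Sigma^{-1}a_i\to0$.

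**Theorem 3.5.** *Under the design (6), assume (C3), and assume (C1) for the residuals in (9). Then $V_p(\hat Y)/\sigma^2\to1$ and $(\hat Y-Y)/\sigma\to_dN(0,1)$.*

For the original design (4), asymptotic normality is classical; see Berger (1998).

We turn to $U$-statistics. Let $\bar h_i$ be the average of $h_K$ over the sets $K$ that contain $i$, and apply (9) with $c_i=m(\bar h_i-\theta)/(N\pi_i)$.

**(C4)** $k$ and $m$ are fixed, $n\to\infty$, and the first coordinate of every $a_i$ is 1. Moreover $|h_K|\le C$, $\|a_i\|\le C$, $N\pi_i\ge n/C$, $\lambda_{\min}(\Sigma)\ge n/C$ and $n\sigma^2\ge1/C$.

**Theorem 3.6.** *Let $s$ be the rounded sample from the design (6). Let $T=T_h(\xi)$ and $T^{(-i)}=T_h(\xi^{(i)})$, with $\xi^{(i)}$ given by (7). Under (C4), the posterior is calibrated for $\theta$ at scale $\sigma$.*

The kernel may change arbitrarily along the sequence, and the sampling fraction need not vanish. The case $k=1$ is Rao–Sampford sampling with the replicates (5).

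## 4 Numerical examples

Both examples are computed by complete enumeration. They use $N=4$, $n=2$ and $\pi=(0.2,0.4,0.6,0.8)$.

### Example 4.1: probability weighted moment and variance

Under (4), the samples $12,13,14,23,24,34$ have probabilities $(14,27,60,60,128,216)/505$. Take $y_i=i$. Since $n=m=2$, the statistic (3) is the value of the kernel on the sample. Table 1 shows equality for the linear kernel and strict inequality for the other two.

**Table 1.** The design variance and the bound $\mathcal E(T)$ in (8).

| Kernel | $V_p(T)$ | $\mathcal E(T)$ |
|---|---|---|
| $(x+y)/2$ | 0.2822 | 0.2822 |
| $\max(x,y)/2$ | 0.0578 | 0.0608 |
| $(x-y)^2/2$ | 1.7162 | 1.8743 |

### Example 4.2: two balancing variables

Let $a_i=(1,i-1)^{\rm T}$. The vertices of $\mathcal P$ are
$$(0,1,0,1),\quad(\tfrac12,0,\tfrac12,1),\quad(\tfrac13,0,1,\tfrac23),\quad(0,\tfrac12,1,\tfrac12).$$
For $\eta=(-2,-5)^{\rm T}$, the first vertex has $\mathcal B(u)=\{\{1,2\},\{2,4\}\}$. Formula (6) gives the probabilities $(4,4,3,4)/15$, and the mean vertex is $\pi$.

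## 5 Conclusion

Under Rao–Sampford sampling, the jackknife keeps the guarantee that it has for independent data, together with the correct finite population correction. The design itself is the simplest member of an explicit family of balanced designs. Within this family, the Bayesian jackknife empirical likelihood (2) is calibrated without joint inclusion probabilities.

Three limitations remain. The coverage statements are asymptotic, the limit theorems keep $k$ fixed, and the bound in Theorem 3.4(b) involves unsampled units. For $k>1$ we have therefore shown that the computable jackknife is consistent, but not that it is conservative in finite samples.

## Appendix A Proofs

We use two standard results.

*Prékopa's theorem* (Prékopa, 1973). If $F(t,z)$ is jointly convex, then $t\mapsto\int e^{-F(t,z)}dz$ is log-concave.

*The convexity lemma* (Pollard, 1991). Random convex functions that converge pointwise in probability to a finite function converge uniformly on compact sets in probability.

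We apply the second result in the following form. Suppose that $F$ is convex, $W=O_p(1)$, and $F(b)+b^{\rm T}W\to_p\|b\|^2/2$ for each $b$. Then the minimizers of $F$ are $W+o_p(1)$, and $\min F=-\|W\|^2/2+o_p(1)$. Convexity also forces linear growth outside a large ball, so
$$\int\big|e^{-F(b)}-e^{b^{\rm T}W-\|b\|^2/2}\big|\,db\to_p0.$$

The first lemma is the known geometric inequality mentioned in the Introduction. We include a proof in the form that we need.

**Lemma A.1.** *Let $\mathcal K$ be a polytope with $0$ in its interior, in a Euclidean space $L$ of positive dimension. Put $H(z)=\max_{x\in\mathcal K}\langle x,z\rangle$. For a vertex $x$, let $C_x=\{z:H(z)=\langle x,z\rangle\}$, and define*
$$m_x=\int_{C_x}e^{-H},\qquad \gamma_{xx'}=\frac1{\|x-x'\|}\int_{C_x\cap C_{x'}}e^{-H}\quad(x'\sim x),$$
*where the second integral uses surface measure. Let $X$ equal $x$ with probability $m_x/M$, where $M=\sum_xm_x$. Then $E(X)=0$ and*
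$$\sum_{x'\sim x}\gamma_{xx'}(x-x')=m_x\,x. \tag{A.1}$$
*Moreover, for every $f$,*
$$\operatorname{Var}f(X)\le M^{-1}\sum_{\text{edges }xx'}\gamma_{xx'}\{f(x)-f(x')\}^2, \tag{A.2}$$
*with equality when $f$ is affine.*

*Proof.* We have $H(z)\ge c\|z\|$ for some $c>0$, so
$$\Psi(t)=\int_L\exp\Big[-\max_x\{\langle x,z\rangle-tf(x)\}\Big]dz$$
is finite. It is log-concave by Prékopa's theorem. For each $t$ the maximizing vertex is unique for almost every $z$, so dominated convergence gives
$$\Psi'(t)=\sum_xf(x)e^{tf(x)}m_x(t),\qquad m_x(t)=\int_{C_x(t)}e^{-\langle x,z\rangle}dz.$$
Here $C_x(t)$ is the set where $\langle x-x',z\rangle\ge t\{f(x)-f(x')\}$ for all other vertices $x'$.

The hyperplane indexed by $x'$ moves inward by $t\{f(x)-f(x')\}/\|x-x'\|$. No two of these hyperplanes are parallel, because no three vertices are collinear. For $|t|\le1$ the integrand is $O(e^{-c\|z\|})$ on $C_x\cup C_x(t)$, so points within $O(t)$ of two hyperplanes contribute $O(t^2)$. To first order, each hyperplane therefore removes its displacement times the surface integral over its intersection with $C_x$. That intersection is $C_x\cap C_{x'}$, which has codimension one exactly when $x'\sim x$. Hence
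$$m_x'(0)=-\sum_{x'\sim x}\gamma_{xx'}\{f(x)-f(x')\}. \tag{A.3}$$

It follows that $(\log\Psi)'(0)=Ef(X)$ and
$$(\log\Psi)''(0)=\operatorname{Var}f(X)-M^{-1}\sum_{\text{edges}}\gamma_{xx'}\{f(x)-f(x')\}^2.$$
Log-concavity gives (A.2).

If $f(x)=\langle x,b\rangle$, the substitution $z\mapsto z+tb$ shows that $\Psi$ is constant. This gives $E(X)=0$ and equality in (A.2). It also gives $m_x(t)=e^{-t\langle x,b\rangle}m_x$, and comparison with (A.3) proves (A.1). ∎

From now on $L=\ker A$ and $\mathcal K=\mathcal P-\pi$, and we index vertices by $u\in\mathcal P$. The function $H(z)=\max_{u\in\mathcal P}\langle u-\pi,z\rangle$ is defined on all of $\mathbb R^N$ and depends only on the projection of $z$ onto $L$. Let $u(z)$ be the maximizer, which is unique almost everywhere.

**Lemma A.2.** *For each vertex $u$ of $\mathcal P$,*
$$m_u=\det(AA^{\rm T})^{-1/2}\sum_{B\in\mathcal B(u)}|\det A_B|\prod_{j\notin B}|u_j-\pi_j|^{-1}. \tag{A.4}$$
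*Consequently, (6) is the law of $u(z)$ when $z$ has density proportional to $e^{-H}$ on $L$.*

*Proof.* Let $A'$ be any matrix with an invertible maximal submatrix $A'_B$. Orthogonal projection from $\{z:z_B=0\}$ onto $\ker A'$ multiplies volumes by
$$|\det A'_B|\,\det(A'A'^{\rm T})^{-1/2}. \tag{A.5}$$
To see this, compute in two ways the volume of the parallelepiped spanned by the rows of $A'$ and the coordinate vectors outside $B$.

Consider $\mathcal P_\varepsilon=\{u\in[0,1]^N:Au=A\pi+\varepsilon\eta\}$, which is nonempty for small $\varepsilon>0$. By the choice of $\eta$, no coordinate of any $A_B^{-1}\eta$ is zero. For small $\varepsilon$, each vertex of $\mathcal P_\varepsilon$ therefore has exactly $k$ fractional coordinates, and these vertices correspond one-to-one to the pairs $(u,B)$ with $B\in\mathcal B(u)$.

Modulo the row space of $A$, the normal cone at such a vertex is the orthant
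$$O(u,B)=\{z:\ z_B=0,\ (u_j-\pi_j)z_j\ge0\text{ for }j\notin B\}.$$
The projections of these orthants thus cover $L$ and overlap only in null sets. For $z\in O(u,B)$, the point $u$ maximizes $\langle\cdot,z\rangle$ over the whole cube. Hence the projection of $O(u,B)$ lies in $C_u$, and $H(z)=\sum_{j\notin B}|u_j-\pi_j||z_j|$ on $O(u,B)$. Integration and (A.5) give (A.4). Multiplying (A.4) by $\prod_{i=1}^N\pi_iq_i$ gives (6). ∎

*Proof of Theorem 3.1.* Take $A=(1,\dots,1)$ and $\eta=-1$. The vertices of $\mathcal P$ are the samples of size $n$, and two samples are adjacent when they differ by one exchange. By (A.4),
$$m_s=N^{-1/2}D(s)\prod_{l\in s}q_l^{-1}\prod_{l\notin s}\pi_l^{-1}.$$

Let $s'=s-i+j$ and $t=s\setminus i$. Then $C_s\cap C_{s'}$ is the projection of the orthant on which $z_i=z_j=0$, $z_l\ge0$ for $l\in t$, and $z_l\le0$ elsewhere. Apply (A.5) with $B=\{i,j\}$ to the matrix whose rows are $(1,\dots,1)$ and the difference of the indicator vectors of $s$ and $s'$. The volume factor is $2/\sqrt{2N}$, and the edge has length $\sqrt2$. Therefore
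$$\gamma_{ss'}=N^{-1/2}\prod_{l\in t}q_l^{-1}\prod_{l\notin s\cup j}\pi_l^{-1}=m_s\,\frac{q_i\pi_j}{D(s)}.$$
Lemma A.1 now gives the first inequality in (8) and its equality case.

For the second inequality, write $p(s)=w(s)D(s)/Z$ with $w(s)=\prod_{l\in s}\pi_l/q_l$. Put $D_+(t)=\sum_{j\notin t}\pi_j$ and $\bar T(t)=\sum_{j\notin t}\pi_jT(t\cup j)/D_+(t)$. For $s=t\cup i$ we have $w(s)q_i=w(t)\pi_i$ and $D(s)+\pi_i=D_+(t)$. Summing over sets $t$ of size $n-1$ gives
$$\mathcal E(T)=\frac1{2Z}\sum_tw(t)\sum_{i,j\notin t}\pi_i\pi_j\{T(t\cup i)-T(t\cup j)\}^2=\frac1Z\sum_tw(t)D_+(t)\sum_{i\notin t}\pi_i\{T(t\cup i)-\bar T(t)\}^2$$
and
$$E_p(\hat V_J)=\frac1Z\sum_tw(t)D_+(t)\sum_{i\notin t}\pi_i\{T(t\cup i)-g(t)\}^2.$$
Each inner sum in the last display is smallest at $g(t)=\bar T(t)$. ∎

*Proof of Corollary 3.2.* We may assume that the right side is finite. The variance of a function of independent variables is at most the sum of its expected variances in each variable separately (Efron and Stein, 1981; Steele, 1986).

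Put $f=E(T\mid s)$ and $g_i=E(T^{(-i)}\mid s)$, and note that $g_i$ is a function of $s\setminus i$. Applying the inequality just quoted across strata, and Theorem 3.1 within each stratum, gives $V_p(f)\le E_p\sum_{i\in s}\kappa_i(f-g_i)^2$. Applying it across clusters gives $\operatorname{Var}(T\mid s)\le\sum_{i\in s}E\{V_i(T)\mid s\}$.

Since $T^{(-i)}$ does not involve $Y_i$, Jensen's inequality gives
$$E\{(T-T^{(-i)})^2\mid s\}\ge E\{V_i(T)\mid s\}+(f-g_i)^2.$$
Substitute these three bounds into $V_p(T)=V_p(f)+E_p\operatorname{Var}(T\mid s)$. ∎

**Lemma A.3.** *Write $T-T^{(-i)}=r_i+e_i$ and $D=D(s)$. Suppose that $D\to_p\infty$ and*
$$\sum_{i\in s}e_i^2=o_p(\sigma^2),\quad \sigma^{-2}\sum_{i\in s}q_ir_i^2\to_p1,\quad \max_{i\in s}|r_i|=o_p(\sigma),\quad \sum_{i\in s}q_ir_i=O_p(\sigma).$$
*Then $\hat V_J/\sigma^2\to_p1$ and $\|\Pi-N(T,\sigma^2)\|_{TV}\to_p0$.*

*Proof.* We have $q_i\le\kappa_i\le q_i(1+1/D)$ and $D\le n^*\le D+1$. The Cauchy–Schwarz inequality then gives $\hat V_J/\sigma^2\to_p1$ and $T-T^{(\cdot)}=o_p(\sigma/\sqrt{n^*})$.

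Fix $t$, and put $\zeta_i=(\hat v_i-T-\sigma t)/(n^*\sigma)$. Then
$$\sum_{i\in s}\kappa_i\zeta_i=-t,\qquad\sum_{i\in s}\kappa_i\zeta_i^2\to_p1,\qquad\max_{i\in s}|\zeta_i|\to_p0.$$
Hence the concave function $\lambda\mapsto\sum_i\kappa_i\log(1+\lambda\zeta_i)$ converges in probability to $-\lambda t-\lambda^2/2$. With probability tending to one it has a stationary point $\hat\lambda$, and its maximum is $t^2/2+o_p(1)$.

The weights $p_i=\kappa_i/\{n^*(1+\hat\lambda\zeta_i)\}$ satisfy the constraints and the Lagrange conditions of (2). Thus $\ell(T+\sigma t)\to_p-t^2/2$. The function $\ell$ is concave, so the convexity lemma gives $\int|e^{\ell(T+\sigma t)}-e^{-t^2/2}|\,dt\to_p0$. ∎

*Proof of Theorem 3.3.* We use Theorems 3.4 and 3.5 with $k=1$. Their proofs below do not depend on this one.

Apply Theorem 3.1 to $T-\sum_{j\in s}r_j$, with replicates $T^{(-i)}-\sum_{j\in s\setminus i}r_j$. By (C2), the variance of this statistic is $o(\sigma^2)$. Theorem 3.5 then gives $V_p(T)/\sigma^2\to1$ and $\{T-E_p(T)\}/\sigma\to_dN(0,1)$.

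It remains to check the hypotheses of Lemma A.3. By Theorem 3.4(c), $V_p(\sum_{i\in s}\phi_i)\le2\sum_i\pi_iq_i\phi_i^2$ for any constants $\phi_i$. Condition (C1) forces $d=\sum_i\pi_iq_i\to\infty$. Since $D(s)$ has mean $d$ and variance at most $2d$, it tends to infinity in probability. The sum $\sum_{i\in s}q_ir_i$ has mean zero and variance at most $2\sigma^2$.

Let $\varepsilon\to0$ so slowly that the limit in (C1) still holds. Because $q_i\ge1/C$,
$$E_p\sum_{i\in s}r_i^2\,1(|r_i|>\varepsilon\sigma)=o(\sigma^2),$$
so $\max_{i\in s}|r_i|=o_p(\sigma)$. The sum $\sum_{i\in s}q_ir_i^21(|r_i|\le\varepsilon\sigma)$ has mean $\sigma^2\{1+o(1)\}$ and variance at most $2\varepsilon^2\sigma^4$. Hence $\sigma^{-2}\sum_{i\in s}q_ir_i^2\to1$ in $L^1$, and Lemma A.3 applies.

Finally, $\hat V_J\le2C\sum_{i\in s}q_ir_i^2+2\sum_{i\in s}e_i^2$. So $\hat V_J/\sigma^2$ is uniformly integrable, and its mean tends to 1. ∎

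*Proof of Theorem 3.4.* Part (a) and the inequality in (b) follow from Lemmas A.1 and A.2, with $R(u,u')=\gamma_{uu'}/m_u$. At a vertex with $k$ fractional coordinates, each integer coordinate $j$ is moved by exactly one edge. The $j$th coordinate of (A.1) then gives the stated rate.

For (c), let $F$ be the set of fractional coordinates at an interior point of an edge. Then $\ker A_F$ has dimension one, so $|F|\le k+1$. Thus at most $k+1$ coordinates change along the edge, and
$$\{T(u)-T(u')\}^2\le(k+1)\sum_il_i^2(u_i-u_i')^2.$$
Insert this in (b), and use the equality case of (b) for each linear statistic $u_i$. We obtain
$$V_p(T)\le(k+1)\sum_il_i^2V_p(u_i)\le(k+1)\sum_il_i^2\pi_iq_i.$$
Since $\hat Y-Y=\langle r,u-\pi\rangle$ on $\mathcal P$, the choice $l_i=|r_i|$ gives (10).

For sharpness, take $N=k+1$ and $\pi_i=1/2$, and let $\ker A$ be spanned by $c\in\{-1,1\}^N$. The only vertices are $\pi\pm c/2$, and $r=c$. Hence $V_p(\hat Y)=N^2/4$ and $\sigma^2=N/4$. ∎

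For the limit theorems we compare (6) with Poisson sampling. The vector $u(z)$ is a vector of regression rank scores (Gutenbrunner and Jurečková, 1992), and we borrow the convexity method used for quantile regression by Pollard (1991) and Knight (1998).

Put $\rho_i(t)=t\{1(t>0)-\pi_i\}$ and $\rho(z)=\sum_i\rho_i(z_i)$. Then $\rho(z)=\max_{u\in[0,1]^N}\langle u-\pi,z\rangle$, so linear programming duality gives
$$H(z)=\min_{b\in\mathbb R^k}\rho(z-A^{\rm T}b).$$
Under a law $Q$, let the $z_i$ be independent with densities $\pi_iq_ie^{-\rho_i(t)}$. The indicators $I_i=1(z_i>0)$ then form a Poisson sample with probabilities $\pi_i$.

For $w\in\mathbb R^N$,
$$\rho(z-w)=\rho(z)-\langle w,I-\pi\rangle+\sum_i\psi_i(w_i),\qquad \psi_i(t)=\int_0^t\{I_i-1(z_i>y)\}\,dy. \tag{A.6}$$
The $\psi_i(t)$ are independent and lie in $[0,|t|]$. The form of the density gives
$$e^{-|t|}\pi_iq_it^2/2\le E_Q\psi_i(t)\le\pi_iq_it^2/2.$$
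Suppose that $\max_i|w_i|\to0$ and $\sum_i\pi_iq_iw_i^2=\tau$ is fixed. Then $\sum_i\psi_i(w_i)$ has bounded moments of every order and vanishing variance, so
$$\sum_i\psi_i(w_i)\to_p\tau/2. \tag{A.7}$$

**Lemma A.4.** *Assume (C3).*

*(i) The design (6) is the law of $u(z)$ under $\Lambda\,dQ$, for a density $\Lambda$ that tends to 1 in $L^2(Q)$.*

*(ii) The nonnegative variable $\Delta=\rho(z)-H(z)$ satisfies $E_Qe^{\Delta/2}\le2^k$.*

*(iii) There is a variable $M_0=O_p(1)$ such that $u_i(z)=I_i$ whenever $|z_i|>M_0\delta$.*

*Proof.* Replacing $A$ by $\Sigma^{-1/2}A$ changes neither $\mathcal P$ nor the design. We may therefore take $\Sigma$ to be the identity, so that $\|a_i\|\le\delta$. Put
$$G(b)=\rho(z-A^{\rm T}b)-H(z),\qquad \Gamma=\int e^{-G(b)}db.$$
The function $G$ is convex and attains its minimum $0$ at some point $\hat b$. The integral $\Gamma$ depends only on the projection of $z$ onto $L$. Under $Q$, this projection has density proportional to $e^{-H}\Gamma$. By Lemma A.2, we may take $\Lambda=\Gamma^{-1}/E_Q\Gamma^{-1}$.

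Let $W=A(I-\pi)$, which is $O_p(1)$. By (A.6) and (A.7), $G(b)-G(0)+b^{\rm T}W\to_p\|b\|^2/2$. The convexity lemma gives $\hat b=O_p(1)$ and $\Gamma\to_p\int e^{-\|b\|^2/2}db$.

For $\lambda\ge1$, convexity gives $G\{\hat b+(b-\hat b)/\lambda\}\le G(b)/\lambda$. Hence
$$\int e^{-G(b)/\lambda}db\le\lambda^k\Gamma. \tag{A.8}$$
Given the projection of $z$, the conditional mean of $e^{\Delta/2}$ is $\Gamma^{-1}\int e^{-G/2}$. So (A.8) with $\lambda=2$ proves (ii).

Let $\bar G$ be the average of $G$ over $[-\frac12,\frac12]^k$. Jensen's inequality and (A.8) with $\lambda=1+\bar G$ give $\Gamma^{-1}\le e(1+\bar G)^k$. By (A.6), $\bar G-\Delta$ is a sum of independent variables in $[0,\sqrt k\,\delta]$ whose total mean is at most $k$. Together with (ii), this shows that $\Gamma^{-1}$ has bounded moments of every order. It therefore converges in $L^2(Q)$ to a positive constant, which proves (i).

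Finally, with $u=u(z)$,
$$\sum_i(u_i-\pi_i)(z_i-a_i^{\rm T}\hat b)=H(z)=\sum_i\rho_i(z_i-a_i^{\rm T}\hat b).$$
Each term on the left is at most the corresponding term on the right, so they are equal. Thus $u_i=1(z_i>a_i^{\rm T}\hat b)$ unless $z_i=a_i^{\rm T}\hat b$. This proves (iii) with $M_0=\|\hat b\|$. ∎

*Proof of Theorem 3.5.* Take $\Sigma$ to be the identity and $\sigma=1$. Let $\varepsilon\to0$ so slowly that the limit in (C1) still holds, and let $\tilde r$ be the residual in (9) of the vector with entries $r_i1(|r_i|\le\varepsilon)$.

Taking residuals is an orthogonal projection for the weights $\pi_iq_i$. Hence $\sum_i\pi_iq_i(r_i-\tilde r_i)^2\to0$. The regression coefficient has norm at most 1, so $\max_i|\tilde r_i|\le\varepsilon+\delta$. By (10), $V_p\langle r-\tilde r,u\rangle\to0$. After rescaling, we may therefore assume that $\max_i|r_i|\to0$.

Work under $Q$, and put $S=\langle r,I-\pi\rangle$ and $X=\langle r,u(z)-\pi\rangle$. Lindeberg's theorem gives $S\to_dN(0,1)$. Because $\sum_i\pi_iq_i(tr_i+a_i^{\rm T}b)^2=t^2+\|b\|^2$, we can apply (A.6), (A.7) and the convexity lemma in $b$. For each fixed $t$, this yields
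$$H(z-tr)=\rho(z)-tS+t^2/2-\|W\|^2/2+o_p(1).$$

By the definition of $H$, we also have $H(z-tr)\ge H(z)-tX$. Therefore $t(X-S)\ge-t^2/2+o_p(1)$. Taking $t$ small and of either sign shows that $X-S\to_p0$.

The same inequality with $t=\mp1$ gives
$$\pm X\le\rho(z\pm r)-H(z)=\Delta\pm S+\sum_i\psi_i(\mp r_i).$$
Thus $X$ has bounded moments of every order under $Q$. By Lemma A.4(i), $X\to_dN(0,1)$ under the design, and $V_p(\hat Y)=E_Q(\Lambda X^2)\to1$. ∎

*Proof of Theorem 3.6.* Under (C4), $c_i$, $\beta$ and $r_i$ are $O(1/n)$ uniformly in $i$. Also $\sigma^2$ has exact order $1/n$, and $\delta=O(n^{-1/2})$. So (C1) and (C3) hold, and by Lemma A.4(i) we may work under $Q$.

By Lemma A.4(iii), we may restrict attention to the event that $\xi_i=I_i$ outside $\mathcal N=\{i:|z_i|\le M\delta\}$, where $M$ is a large constant. Since $Q(i\in\mathcal N)\le2M\delta\pi_i$, we have $\|\xi-I\|_1=O_p(\sqrt n)$. For bounded constants $\phi_i$, it follows that
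$$\sum_{i\in s}\phi_i=\sum_{i=1}^N\pi_i\phi_i+O_p(\sqrt n). \tag{A.9}$$

We first linearize the statistic. Write $T_h=\theta+U/U_0$, where
$$U(u)=\binom Nm^{-1}\sum_K(h_K-\theta)\prod_{i\in K}\frac{u_i}{\pi_i},$$
and $U_0$ is the same polynomial with $h_K-\theta$ replaced by 1. Then $U(\pi)=0$, $U_0(\pi)=1$ and $\partial_iU(\pi)=c_i$. All coefficients are $O(n^{-m})$. Hence every partial derivative of order $j$ of either polynomial is $O(n^{-j})$ on the set $\|u\|_1\le2n$.

Expand these multi-affine polynomials about $\pi$. The products $\prod_{i\in F}(I_i-\pi_i)$ over distinct sets $F$ are orthogonal, and their second moments sum to at most $n^j$ over sets of size $j$. Therefore $U_0(I)=1+O_p(n^{-1/2})$ and
$$E_Q\{U(I)-\langle c,I-\pi\rangle\}^2=O(n^{-2}),\qquad \max_iE_Q\{\partial_iU(I)-c_i\}^2=O(n^{-3}). \tag{A.10}$$

Taylor's formula gives
$$|U(\xi)-U(I)-\langle c,\xi-I\rangle|\le\sum_{i\in\mathcal N}|\partial_iU(I)-c_i|+O_p(n^{-2})\|\xi-I\|_1^2.$$
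The right side is $O_p(1/n)$ by (A.10), because $\partial_iU(I)$ is independent of $z_i$. Also $U_0(\xi)=1+O_p(n^{-1/2})$, and $\xi$ differs from $u$ in at most $k$ coordinates. Hence
$$T-\theta=\langle c,u-\pi\rangle+O_p(1/n),$$
and Theorem 3.5 gives $(T-\theta)/\sigma\to_dN(0,1)$.

We next treat the replicates. Put $\hat c_j=\partial_jT_h(\xi)$. The derivative bounds give $\hat c_j=\partial_jU(I)+O_p(n^{-3/2})$ uniformly in $j$. If $j\in s$, then $z_j\ge-M\delta$. This event has probability $O(\pi_j)$ and is independent of $\partial_jU(I)$. So (A.10) gives
$$\sum_{j\in s}(\hat c_j-c_j)^2=O_p(n^{-2}). \tag{A.11}$$

By (A.9), $\hat\Sigma_{-i}=\Sigma+O_p(\sqrt n)$, and hence $\|\xi^{(i)}-\xi\|_1=O_p(1)$, both uniformly in $i\in s$. With probability tending to one, $U_0\ge1/2$ on all segments from $\xi$ to $\xi^{(i)}$, and the second derivatives of $T_h$ are $O(n^{-2})$ there. Thus, uniformly in $i\in s$,
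$$T-T^{(-i)}=\hat c_i-a_i^{\rm T}\hat\Sigma_{-i}^{-1}\sum_{j\in s\setminus i}q_ja_j\hat c_j+O_p(n^{-2}).$$
By (A.9) and (A.11), the sum over $j$ equals $\Sigma\beta+O_p(n^{-1/2})$. Hence $T-T^{(-i)}=\hat c_i-a_i^{\rm T}\beta+O_p(n^{-3/2})$ uniformly. In the notation of Lemma A.3, (A.11) then gives $\sum_{i\in s}e_i^2=O_p(n^{-2})$.

The first coordinate of $a_i$ is 1, so $\sum_i\pi_iq_ir_i=0$ and $\sum_i\pi_iq_i\ge n/C$. By (A.9), $D(s)\to_p\infty$,
$$\sum_{i\in s}q_ir_i=O_p(n^{-1/2}),\qquad \sum_{i\in s}q_ir_i^2=\sigma^2+O_p(n^{-3/2}).$$
Lemma A.3 completes the proof. ∎

## References

Anari, N., Oveis Gharan, S., Rezaei, A. (2016). Monte Carlo Markov chain algorithms for sampling strongly Rayleigh distributions and determinantal point processes. *Proc. COLT*, 103–115.

Berger, Y.G. (1998). Rate of convergence to normal distribution for the Horvitz–Thompson estimator. *J. Statist. Plann. Inference* 67, 209–226.

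Berger, Y.G. (2007). A jackknife variance estimator for unistage stratified samples with unequal probabilities. *Biometrika* 94, 953–964.

Berger, Y.G., Skinner, C.J. (2005). A jackknife variance estimator for unequal probability sampling. *J. R. Stat. Soc. B* 67, 79–89.

Bloznelis, M., Götze, F. (2001). Orthogonal decomposition of finite population statistics and its applications to distributional asymptotics. *Ann. Statist.* 29, 899–917.

Bondesson, L., Grafström, A. (2011). An extension of Sampford's method for unequal probability sampling. *Scand. J. Stat.* 38, 377–392.

Brändén, P., Jonasson, J. (2012). Negative dependence in sampling. *Scand. J. Stat.* 39, 830–838.

Chen, J., Sitter, R.R. (1999). A pseudo empirical likelihood approach to the effective use of auxiliary information in complex surveys. *Statist. Sinica* 9, 385–406.

Cheng, Y., Zhao, Y. (2019). Bayesian jackknife empirical likelihood. *Biometrika* 106, 981–988.

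Cordero-Erausquin, D., Klartag, B. (2015). Moment measures. *J. Funct. Anal.* 268, 3834–3866.

Deville, J.-C., Tillé, Y. (2004). Efficient balanced sampling: the cube method. *Biometrika* 91, 893–912.

Deville, J.-C., Tillé, Y. (2005). Variance approximation under balanced sampling. *J. Statist. Plann. Inference* 128, 569–591.

Efron, B., Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* 9, 586–596.

Fuller, W.A. (2009). Some design properties of a rejective sampling procedure. *Biometrika* 96, 933–944.

Gutenbrunner, C., Jurečková, J. (1992). Regression rank scores and regression quantiles. *Ann. Statist.* 20, 305–330.

Hájek, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Ann. Math. Statist.* 35, 1491–1523.

Izmestiev, I. (2010). The Colin de Verdière number and graphs of polytopes. *Israel J. Math.* 178, 427–444.

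Jing, B.-Y., Yuan, J., Zhou, W. (2009). Jackknife empirical likelihood. *J. Amer. Statist. Assoc.* 104, 1224–1232.

Ju, T., Schaefer, S., Warren, J., Desbrun, M. (2005). A geometric construction of coordinates for convex polyhedra using polar duals. *Proc. Symposium on Geometry Processing*, 181–186.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* 26, 755–770.

Narayanan, H., Shah, R., Srivastava, N. (2022). A spectral approach to polytope diameter. *Proc. ITCS*.

Park, B., Wager, S. (2026). Neyman jackknife: design-based variance estimation for causal inference under interference. arXiv:2604.24017.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* 7, 186–199.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

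Rao, J.N.K. (1965). On two simple schemes of unequal probability sampling without replacement. *J. Indian Statist. Assoc.* 3, 173–180.

Rao, J.N.K., Wu, C. (2010). Bayesian pseudo-empirical-likelihood intervals for complex surveys. *J. R. Stat. Soc. B* 72, 533–544.

Sampford, M.R. (1967). On sampling without replacement with unequal probabilities of selection. *Biometrika* 54, 499–513.

Shang, M., Chen, X. (2023). Bayesian jackknife empirical likelihood with complex surveys. arXiv preprint.

Steele, J.M. (1986). An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.* 14, 753–758.

Warren, J. (1996). Barycentric coordinates for convex polytopes. *Adv. Comput. Math.* 6, 97–108.

Wu, C., Rao, J.N.K. (2006). Pseudo-empirical likelihood ratio confidence intervals for complex surveys. *Canad. J. Statist.* 34, 359–375.

Zhao, P., Ghosh, M., Rao, J.N.K., Wu, C. (2020). Bayesian empirical likelihood inference with complex survey data. *J. R. Stat. Soc. B* 82, 155–174.
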